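# Unconditional Stability of Analytic Critics: A Classification, and Divergence Under Slow Random Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Werbos asked which rules for adapting a critic remain stable under every schedule of training states. We study linear rules driven by one scalar error, including temporal difference learning (TD, or HDP). Suppose that the update direction and the error gradient are analytic on a connected state space, and that each spans a weight space of finite dimension at least four. Then the rule is stable under all schedules if and only if it performs gradient descent on the squared error in a fixed metric, with a state-dependent learning rate. Otherwise, some periodic schedule makes it diverge exponentially. A necessary identity remains valid for infinite-dimensional kernel critics.

Under an additional local condition of asymmetry and nondegeneracy, no adversary is needed. A slow, random, time-reversible schedule then causes almost sure divergence, for every method that fits the current errors accurately enough along the same update directions.

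For quadratic critics on stable deterministic linear plants, we determine exactly when HDP is unconditionally stable, which disproves a conjecture of Werbos. In dimension at least two, the related methods DHP and GDHP fail on almost every such plant.

## 1. Introduction

The purpose of this paper is to decide when a critic can safely be trained on states which arrive in an arbitrary order. In adaptive control and off-policy learning, the distribution of these states changes with the reference signal and the exploration policy. Werbos [1] therefore asked for *unconditional stability*: stability under all schedules, including those arranged by a "devil."

His analysis concerned linear plants, quadratic critics and quadratic Liapunov functions ("q-stability"). He found that Heuristic Dynamic Programming (HDP) and its relatives are almost never q-stable. But switched systems can be stable without a quadratic Liapunov function, so the original question remained open. He conjectured that continuous-time HDP is unconditionally stable on some nonsymmetric plants [1, sections 7.5.3 and 8.1]. The same expectation supported his recommended design, HDP0 [1, section 9.1].

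We show that there is no such gap for analytic critics with at least four independent weights. The plant may be nonlinear and stochastic. The mechanism is geometric. When a few training states move slowly around a loop, their errors stay near zero, but the weights do not return to where they started. Reversing the loop inverts its effect. Thus any loop which contracts an eigendirection can be reversed to expand it.

Section 2 specifies the rules and reviews earlier work. Section 3 calculates the effect of a slow loop. Section 4 proves the classification. Section 5 shows that, near a suitably asymmetric set of one or three states, neither a better optimizer nor a random schedule removes the instability. Section 6 treats linear plants and settles the conjecture. Section 7 discusses the scope of the results.

We write $u^\top v$ for the inner product, even in infinite dimension, and $\circ$ for the entrywise product of matrices. "Generic" means on a dense open set.

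## 2. Critic Adaptation Rules and Their Stability

### 2.1. Specification of the Rules

Let $X\subset\mathbb R^n$ be open and connected. Let the weights lie in a real Hilbert space $\mathcal H$ of dimension $d\le\infty$. Given $\varphi,\psi:X\to\mathcal H$, we study

$$\partial_t\theta=-\varphi(x)\,\psi(x)^\top\theta ,\tag{1}$$

where the *schedule* $x(t)$ is piecewise constant. Here $\theta$ is the weight error, $\psi(x)^\top\theta$ is the error seen at $x$, and $\varphi(x)$ is the update direction.

For HDP or TD(0) with the critic $w^\top\varphi(x)$ and discount factor $\gamma$, the mean dynamics are (1), with

$$\psi=\varphi-\gamma P\varphi,\qquad P\varphi(x)=\mathbb E[\varphi(x_{\rm next})\mid x].\tag{2}$$

If the value function cannot be represented, $\theta$ may be read as the difference between two runs. Residual gradient methods and HDP0 have the same form, with other update directions. We call the rule *closed* if $\psi=B^\top\varphi$ for a constant matrix $B$. In (2), this holds when $P$ preserves the span of the features.

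The rule is *unconditionally stable* if its transition operators are bounded uniformly over all schedules and times. For finite $d$, it is *q-stable* if $\theta^\top T\theta$ never increases, for some symmetric positive definite $T$.

The effect of training at $y$ on the error at $x$ is measured by

$$k(x,y)=\psi(x)^\top\varphi(y).$$

The central quantity will be

$$\Delta(x,y,z)=k(x,y)k(y,z)k(z,x)-k(y,x)k(z,y)k(x,z).\tag{3}$$

The identity $\Delta=0$ is Kolmogorov's reversibility criterion [17], applied to $k$.

### 2.2. Previous Results

Lookup tables tolerate arbitrary orders of updating [2]. With function approximation, TD converges on-policy [3] and can diverge off-policy [4]. For a *fixed* training distribution, there are exact spectral criteria and constructions of stable features [5,6]. Ollivier [7] showed that on-policy TD is a gradient method for reversible chains. Target networks can restore stability under suitable conditions on fixed data [8,9].

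Less is known about order. Schapire and Warmuth [10] gave worst-case bounds along one unbroken trajectory. Zhang and Zhang [11] showed that exchanging two step sizes can destabilize learning with rebuilt targets. For finite switched families, stability has no semialgebraic criterion in general [12]. We know of no earlier necessary and sufficient condition for unconditional stability of a given smooth critic.

The closest geometric result is the Blaschke–Kakutani characterization of Euclidean norms by contractive projections [13], with its local version [14]. Those theorems require projections onto an open set of subspaces. A critic supplies only a thin family of hyperplanes, possibly a single curve of them.

Werbos himself pointed to nonintegrability as the obstacle to q-stability. The transport in section 3 is Kato's [15], and its interpretation as holonomy is familiar from Berry's phase [16]. Section 5 uses Furstenberg's theorem on random matrix products [19].

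## 3. Mathematical Preliminaries: Training on a Slowly Moving Batch

### 3.1. A Warmup Example

Take $x_{\rm next}=Ax$ in $\mathbb R^3$, with $\|A\|<1$ and $0<\gamma<1$. Use the affine features $\varphi(x)=(1,x)$. With $F=I-\gamma A^\top$, the error at $x$ is $(1-\gamma)\theta_0+x^\top F\theta_1$.

Suppose that training holds this error at zero while $x$ moves around a small loop near the origin. To leading order, $(1-\gamma)\,d\theta_0=-dx^\top F\theta_1$, and $d\theta_1=x\,d\theta_0$. The net change in $\theta_1$ is therefore approximately

$$(1-\gamma)^{-1}\,\Omega F\theta_1,\qquad \Omega=\oint dx\,x^\top=-\Omega^\top .$$

If $A$ is symmetric, this is an infinitesimal rotation in the metric $F$. Otherwise, $\Omega F$ has positive trace for some loops, and the weight error grows. We now make this calculation exact and general.

### 3.2. Fitting a Batch

In this section $\varphi$ and $\psi$ need only be $C^2$ near the states used. For a *batch* $S=(x_1,\dots,x_j)$, let $\Phi$ and $\Psi$ have columns $\varphi(x_i)$ and $\psi(x_i)$. Put $G=\Psi^\top\Phi=[k(x_i,x_l)]$. If $G$ is invertible, then

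$$\pi_S=I-\Phi G^{-1}\Psi^\top\tag{4}$$

projects onto $K_S=\ker\Psi^\top$ along the range of $\Phi$. It is the only way to remove all errors on $S$ by moving along the update directions of $S$.

Training on the states in positive proportions, given by a diagonal matrix $D$, produces

$$e^{-t\Phi D\Psi^\top}=\pi_S+\Phi G^{-1}e^{-tGD}\Psi^\top .\tag{5}$$

By the Lie product formula, such mixtures are norm limits of transition operators of (1).

### 3.3. Lemma on Slow Paths

**Lemma 1.** *Let $\pi(t)$, $0\le t\le1$, be a $C^2$ path of projections. A solution of $\dot\theta=\dot\pi\theta$ starting in the range of $\pi(0)$ stays in the range of $\pi(t)$, and $\pi\dot\theta=0$. The resulting transport $h:\theta(0)\mapsto\theta(1)$ is an isomorphism between the ranges. The reversed path gives $h^{-1}$, and*

$$\pi(1)\,\pi(1-1/L)\cdots\pi(1/L)\,\pi(0)=h\,\pi(0)+O(1/L).\tag{6}$$

*The constant depends only on a $C^2$ bound for the path.*

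Proof: Differentiating $\pi^2=\pi$ gives $\dot\pi\pi+\pi\dot\pi=\dot\pi$ and $\pi\dot\pi\pi=0$. Put $Z=\dot\pi\pi-\pi\dot\pi$, and solve $\dot U=ZU$ with $U(0)=I$. Then $U^{-1}\pi U$ is constant, and $\theta(t)=U(t)\theta(0)$ has the stated properties. Reversing the path runs the same differential equation backwards.

The product in (6) is $U(1)$ times $L$ factors of the form $\pi(0)U(t+1/L)^{-1}U(t)\pi(0)$. Since $\pi Z\pi=0$, each factor is $\pi(0)+O(L^{-2})$. ∎

Polygonal paths are handled one side at a time. Transport around a closed loop is called its *holonomy*. Differentiating (4) gives

$$\dot\pi=-\pi\dot\Phi G^{-1}\Psi^\top-\Phi G^{-1}\dot\Psi^\top\pi,\tag{7}$$

so transported vectors obey

$$\dot\theta=-\Phi G^{-1}\dot\Psi^\top\theta.\tag{8}$$

### 3.4. Lemma on Small Loops

Choose $r$ *moves*, where move $i$ displaces the state $x_{\sigma(i)}$ by $s_i\xi_i$. This defines batches $S(s)$ for small $s\in\mathbb R^r$. Let $\varphi_i'$ and $\psi_i'$ be the corresponding directional derivatives at $s=0$. Let $a$ and $b$ have columns $\pi_S\varphi_i'$ and $\pi_S^\top\psi_i'$. Define two $r\times r$ matrices:

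$$N=b^\top a,\qquad H_{il}=(G^{-1})_{\sigma(i)\sigma(l)}.$$

**Lemma 2.** *Let $u,v\in\mathbb R^r$ and $\Omega=\frac12(vu^\top-uv^\top)$. The triangle $0\to\varepsilon u\to\varepsilon v\to0$ has holonomy*

$$h=I+\varepsilon^2R(\Omega)+O(\varepsilon^3)\ \text{ on }K_S,\qquad R(\Omega)=a\,(\Omega\circ H)\,b^\top.\tag{9}$$

*Moreover, $R(\Omega)\,a=a\,C(\Omega)$, where $C(\Omega)=(\Omega\circ H)N$.*

Proof: Write $\pi=\pi_S$ and $\pi_i=\partial\pi_{S(s)}/\partial s_i$ at zero. Iterate the integral form of $\dot\theta=\dot\pi\theta$ twice. The first-order term vanishes on a closed loop. Since $h$ preserves $K_S$,

$$h-I=\sum_{i,l}\pi\,\pi_i\pi_l\,\pi\oint s_l\,ds_i+O(\varepsilon^3).$$

The integral equals $\varepsilon^2\Omega_{il}$. Equation (7), with $\pi\Phi=0$ and $\Psi^\top\pi=0$, gives $\pi\pi_i\pi_l\pi=H_{il}a_ib_l^\top$. The last assertion follows from the definition of $N$. ∎

A nonzero eigenvalue of a finite-rank operator persists under small perturbations [15]. Apply this to $(h-I)/\varepsilon^2$. **If $R(\Omega)$ has an eigenvalue with positive real part, then $h$ has an isolated eigenvalue of finite multiplicity outside the unit circle, for all small $\varepsilon$.**

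### 3.5. Lemma on Unbalanced Batches

Call a batch with three moves *unbalanced* if one of the following holds.

- **One state:** $k(x,x)\ne0$, and $N$ is invertible but not symmetric.
- **Three states, with one move each:** all minors of $G$ are nonzero, $N$ is invertible, and $\Delta(x_1,x_2,x_3)\neq0$.

These are open conditions. In both cases, all entries of $H$ are nonzero, and $a$ is injective. Also, every antisymmetric $3\times3$ matrix arises as an $\Omega$ in Lemma 2.

**Lemma 3.** *For an unbalanced batch:*

*(a) Some $C(\Omega)$, and hence $R(\Omega)$, has an eigenvalue with positive real part.*

*(b) The $C(\Omega)$ have no common invariant line or plane. If $R(\Omega)\theta=0$ for all $\Omega$, then $b^\top\theta=0$.*

*(c) No inner product makes every $C(\Omega)$ a scalar plus an antisymmetric operator.*

Proof: (a) For one state, $\operatorname{tr}C(\Omega)=\operatorname{tr}(\Omega N)/k(x,x)$, which is positive for some $\Omega$. For three states, $H=G^{-1}$, and

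$$\det(\Omega\circ H)=\Omega_{12}\Omega_{23}\Omega_{31}\,(H_{12}H_{23}H_{31}-H_{21}H_{32}H_{13}).$$

By cofactor expansion, the last factor is $-\Delta/(\det G)^2$. Thus, whenever $G$ is invertible,

$$\det C(\Omega)=-\,\Omega_{12}\Omega_{23}\Omega_{31}\,\frac{\Delta\,\det N}{(\det G)^2}.\tag{10}$$

An invertible real $3\times3$ matrix has a nonzero real eigenvalue. Change the sign of $\Omega$ if necessary.

(b) For $c\ne0$, the vectors $(\Omega\circ H)c$ span at least two dimensions. For example, if $c_1\neq0$, they include the independent vectors

$$(H_{12}c_2,\,-H_{21}c_1,\,0),\qquad(-H_{13}c_3,\,0,\,H_{31}c_1).$$

Since $N$ is invertible, this excludes an invariant line. The same argument for the transposes excludes an invariant plane. Since $a$ is injective, it also proves the second assertion.

(c) A scalar plus an antisymmetric operator is singular only if the scalar is zero. Now $C(\Omega)$ is singular whenever only one of $\Omega_{12},\Omega_{23},\Omega_{31}$ is nonzero. By linearity, every $C(\Omega)$ would be antisymmetric, contrary to (a). ∎

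## 4. Which Critics Possess Unconditional Stability?

### 4.1. Introduction and Summary

**Theorem 1.** *Let $\varphi$ and $\psi$ be real analytic on $X$.*

**(A)** *Suppose that $d$ is finite, and that the values of $\varphi$ and of $\psi$ each span $\mathcal H$. Suppose that $d\ge4$, or that $d=3$ and the rule is closed. Then the following are equivalent:*

1. *The rule is unconditionally stable.*
2. *No periodic schedule has an exponentially growing solution.*
3. *The rule is q-stable.*
4. *There are a symmetric positive definite matrix $T$ and a positive function $\lambda$ such that, for generic $x$,*
$$T\varphi(x)=\lambda(x)\psi(x).\tag{11}$$

*For a closed rule, these hold exactly when $B$ is symmetric and positive definite.*

**(B)** *Let $d\le\infty$, and suppose that the values of $\varphi$ and of $\psi$ each span at least six dimensions. Then unconditional stability implies $\Delta\equiv0$.*

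Under (11), the rule reads $\partial_t\theta=-\lambda(x)T^{-1}\nabla_\theta\frac12(\psi^\top\theta)^2$. This is gradient descent on the squared error in the metric $T$.

For HDP, the condition has a further interpretation. Diagonalize $T$ by an orthogonal change of weights. The new features $f_i$ must satisfy

$$\lambda(x)\,(f_i-\gamma Pf_i)(x)=t_if_i(x),\qquad t_i>0.$$

They must all be eigenfunctions of one rescaled Bellman operator.

The spanning hypothesis is mild. If the features are bounded and independent, the plant stays in $X$, and $\gamma<1$, then $f=\gamma Pf$ forces $f=0$, so $\psi$ also spans.

### 4.2. Lemma on General Position

**Lemma 4.** *Let $m\le j$. If $\varphi$ is analytic and its values span at least $j+m$ dimensions, then*
$$\varphi(x_1),\dots,\varphi(x_j),\ D_{\xi_1}\varphi(x_1),\dots,D_{\xi_m}\varphi(x_m)$$
*are independent for generic states and directions.*

Proof: Their Gram determinant is analytic, so one example suffices. Choose the $m$ pairs successively, working modulo the span $V$ of the vectors already chosen. The values of $\varphi$ span at least two dimensions modulo $V$.

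If $\varphi$ and $D_\xi\varphi$ were always dependent modulo $V$, then $\varphi$ would have constant direction modulo $V$ on an open set. By analyticity, its values would span only a line modulo $V$, a contradiction. After choosing the pairs, add the remaining $j-m$ values. ∎

### 4.3. Lemma on the Consequences of Stability

This lemma applies to any system $\partial_t\theta=-\mathcal L(x)\theta$ with finite-rank generators. That generality will be needed in section 6.

**Lemma 5.** *Suppose that the system is unconditionally stable. Factor a finite sum of generators as $\Phi\Psi^\top$, with $\Phi$ and $\Psi$ injective. Then $G=\Psi^\top\Phi$ is invertible and has no eigenvalue with negative real part. The projections (4), and all their products, are uniformly bounded. Every holonomy of these projections has its spectrum on the unit circle.*

Proof: The closed convex hull $\mathcal M$ of the transition operators is bounded and closed under multiplication. It contains $e^{-t\Phi\Psi^\top}$ for $t\ge0$.

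Suppose that $Gc=0$ with $c\ne0$. Choose $\theta$ with $\Psi^\top\theta=c$. Then $\theta-t\Phi c$ is an unbounded solution for this mixture, which is impossible. Hence $G$ is invertible.

The errors $\Psi^\top\theta$ evolve by $e^{-tG}$, which must be bounded. Its time average $G^{-1}(I-e^{-tG})/t$ therefore tends to zero. Averaging (5) shows that the projection belongs to $\mathcal M$. By Lemma 1, all positive and negative powers of a holonomy are bounded. ∎

For a stable rule (1), there are two immediate consequences. Every batch has $\det G\ge0$. Wherever $\Phi$ and $\Psi$ are injective, the operators $R(\Omega)$ of Lemma 2 have purely imaginary spectrum.

### 4.4. Proof of Part (B)

Choose three states, with one move each, such that the six vectors $\varphi(x_i),\varphi_i'$ are independent, and likewise for $\psi$. This is generic by Lemma 4. By Lemma 5, $G$ is invertible. We claim that $N$ is too.

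Apply Lemma 5 to the six states $x_i$ and $x_i+t\xi_i$, for small $t>0$. Let $\pi_t$ be their projection, and let $Q_t$ project orthogonally onto the span of their $\psi$ vectors. For $\theta$ in the span of their $\varphi$ vectors,

$$|\theta|=|(I-\pi_t)\theta|=|(I-\pi_t)Q_t\theta|\le c\,|Q_t\theta|,$$

with $c$ independent of $t$. As $t\to0$, the two spans converge to the spans of $\psi(x_i),\psi_i'$ and of $\varphi(x_i),\varphi_i'$, and the inequality persists. Thus the $6\times6$ matrix $\widehat G$ of inner products between these two families is invertible. So is $N$, which is the Schur complement of $G$ in $\widehat G$.

If $\Delta\ne0$, equation (10) now gives an $R(\Omega)$ with a nonzero real eigenvalue. This contradicts Lemma 5. Hence $\Delta=0$ generically, and by continuity everywhere. ∎

### 4.5. Proof of Part (A)

**The simpler implications.** Under (11), $\partial_t(\theta^\top T\theta)=-2\lambda(\psi^\top\theta)^2\le0$. The inequality extends to all $x$ by continuity. Thus $4\Rightarrow3\Rightarrow1\Rightarrow2$.

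For $2\Rightarrow1$, we use Burnside's trace argument. The linear span of the transition matrices is an algebra containing each $\varphi(x)\psi(x)^\top$. It therefore contains each $k(x,y)\varphi(x)\psi(y)^\top$. Since $k\ne0$ generically, these span all matrices.

Choose a basis $M_1,\dots,M_{d^2}$ consisting of transition matrices. Under condition 2, every transition matrix $M$ has spectral radius at most one. Hence $|\operatorname{tr}(MM_i)|\le d$ for all $i$, which bounds $M$.

It remains to prove $1\Rightarrow4$.

**Stability forces $\Delta\equiv0$.** Take a generic batch of $d-1$ states, with one move each. By Lemma 5, its projection exists. It has rank one, say $\pi_S=pq^\top$, where $\Psi^\top p=0$, $\Phi^\top q=0$ and $q^\top p=1$. By Lemma 4, the numbers

$$\alpha_i=q^\top\varphi_i',\qquad\beta_i=p^\top\psi_i'$$

are all nonzero. On the line $K_S$, the operator $R(\Omega)$ is the real scalar $\sum_{i,l}\Omega_{il}H_{il}\alpha_i\beta_l$. It must vanish. Taking $u$ and $v$ to be coordinate vectors gives

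$$(\alpha_i/\beta_i)\,H_{il}=(\alpha_l/\beta_l)\,H_{li}.$$

Since $H=G^{-1}$, the matrix $G\operatorname{diag}(\beta_i/\alpha_i)$ is symmetric. If $d\ge4$, the batch contains three states, and this symmetry gives $\Delta=0$. By continuity, $\Delta\equiv0$.

If the rule is closed, then $\Phi^\top Bp=0$, so $Bp$ is a multiple of $q$. The ratios $\beta_i/\alpha_i$ are then equal, and $G$ itself is symmetric. For every $d\ge3$, it follows that $k$ is symmetric, and again $\Delta\equiv0$.

**Construction of $T$.** Choose $z$ with $\varphi(z)$ and $\psi(z)$ nonzero. By Lemma 5, $k(z,z)>0$. On the dense open set $X_0$ where $k(x,z)k(z,x)\neq0$, put $\lambda(x)=k(z,x)/k(x,z)$. Then $\Delta(x,y,z)=0$ says that

$$\lambda(x)k(x,y)=\lambda(y)k(y,x).\tag{12}$$

Choose $y_1,\dots,y_d\in X_0$ such that the $\varphi(y_i)$ form a basis. Define $T\varphi(y_i)=\lambda(y_i)\psi(y_i)$. By (12), $T$ is symmetric. For $x\in X_0$,

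$$\varphi(y_i)^\top T\varphi(x)=\lambda(y_i)k(y_i,x)=\lambda(x)\,\varphi(y_i)^\top\psi(x).$$

This proves (11). The matrix $T$ is invertible because $\psi$ spans.

**Positivity.** For every batch in $X_0$,

$$0\le\det G=\frac{\det(\Phi^\top T\Phi)}{\prod_i\lambda(x_i)}.\tag{13}$$

Given $x\in X_0$, choose $d-1$ states in $X_0$ whose features complete both $\varphi(x)$ and $\varphi(z)$ to bases. For both resulting batches, the numerator in (13) has the sign of $\det T$. Hence $\lambda(x)$ has the sign of $\lambda(z)=1$.

Now (13) shows that every principal minor of $[\varphi(y_i)^\top T\varphi(y_l)]$ is nonnegative. Thus the invertible matrix $T$ is positive definite.

In the closed case, this construction gives $\lambda=1$ and $T=B$. Conversely, a symmetric positive definite $B$ satisfies (11). ∎

## 5. Can a Better Optimizer or a Random Schedule Help?

### 5.1. Introduction and Summary

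Call a training method *$\delta$-accurate* if, on each batch $S$ presented, it replaces $\theta$ by a vector $\theta^+$ with

$$|\theta^+-\pi_S\theta|\le\delta|\theta|.\tag{14}$$

The method need not be linear. If it moves the weights within the range of $\Phi$, then

$$\theta^+-\pi_S\theta=\Phi G^{-1}\Psi^\top\theta^+.$$

Such a method satisfies (14) once it has reduced the errors on the batch by a sufficient factor. This includes HDP with momentum, normalized steps or a target network, whenever it is restarted on each batch and converges there.

**Theorem 2.** *Let $d\le\infty$, and let $\varphi,\psi$ be $C^2$ near the states of an unbalanced batch $S$. There are a finite cycle of batches arbitrarily near $S$, a number $\delta>0$, and a nonempty open cone of initial errors, from which every $\delta$-accurate method diverges exponentially as the cycle is repeated. Equation (1) also has an exponentially growing solution under some periodic schedule of nearby states.*

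Next we remove the adversary. Let $\mathcal B$ be a closed ball of batches, centered at $S$, on which $G$ is invertible. An *excursion* draws $S'$ and $S''$ independently and uniformly from $\mathcal B$. It follows the triangle $S\to S'\to S''\to S$ in $L$ equal steps per side, presenting each batch for training. Successive excursions are independent. The law of an excursion is unchanged by time reversal.

**Theorem 3.** *Let $d$ be finite. Let $\varphi$ and $\psi$ be analytic, with the values of each spanning $\mathcal H$, and let $S$ be unbalanced. Fix $0<\eta\le\frac12$. For every sufficiently large $L$, there is a $\delta>0$ with the following property. Under any $\delta$-accurate method which does not use future excursions, every nonzero initial error with $|\pi_S\theta|\ge\eta|\theta|$ grows exponentially, with probability one.*

In section 3.1, the origin has $N=F$, so it is unbalanced whenever $A\ne A^\top$. Ordinary TD with an affine critic therefore diverges almost surely when its single training state wanders slowly enough in this way.

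Unbalanced triples are also abundant. In (2), suppose that $\varphi$ and $P\varphi$ are analytic, and that $\varphi$ spans at least six dimensions. At $\gamma=0$, the matrices $G$ and $\widehat G$ are Gram matrices, generically positive definite by Lemma 4. Each nonprincipal minor of $G$ becomes a principal minor, up to sign, when two states are identified. So these minors are generically nonzero too.

All these determinants are polynomials in $\gamma$. Hence, for all but finitely many $\gamma$, either $\Delta\equiv0$ or a generic triple is unbalanced.

### 5.2. Proof of Theorem 2

By Lemmas 1–3, a sufficiently fine subdivision of a small triangle gives a product $\Pi$ of projections with an eigenvalue outside the unit circle. Since $\Pi-I$ has finite rank, its spectrum is finite.

Split the spectrum by a circle of radius slightly greater than one. In suitable equivalent norms on the two spectral subspaces,

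$$|\Pi\theta_+|\ge r_2|\theta_+|,\qquad|\Pi\theta_-|\le r_1|\theta_-|,\qquad r_2>\max(1,r_1).$$

One cycle of a $\delta$-accurate method sends $\theta$ to $\Pi\theta+O(\delta)|\theta|$. For small $\delta$, it preserves the cone $|\theta_+|>|\theta_-|$. On that cone, it multiplies $|\theta_+|$ by at least $(1+r_2)/2$. This proves the first assertion.

For the second, suppose first that some principal minor of $G$ is negative. The corresponding submatrix has a negative real eigenvalue, so a fixed mixture already diverges.

Otherwise, all principal minors are positive. The Fisher–Fuller theorem [18] then supplies a positive diagonal $D$ such that all eigenvalues of $GD$ have positive real part. The same $D$ works for nearby batches. By (5), sufficiently long training on each batch gives a period map arbitrarily close to $\Pi$.

In either case, replace the mixtures by sufficiently fast switching. The eigenvalue outside the unit circle persists. ∎

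### 5.3. Proof of Theorem 3

We use the following form of Furstenberg's theorem [19; 20, Part A, Chapter III]. Let $g_1,g_2,\dots$ be independent with a common compactly supported law on $SL(q,\mathbb R)$. Suppose that the closed group generated by the support is noncompact, and preserves no finite union of proper nonzero subspaces. Then $m^{-1}\mathbb E\log|g_m\cdots g_1v|$ converges to a positive limit, uniformly over unit vectors $v$.

Let $h(S',S'')$ be the holonomy of an excursion, acting on $K_S$.

**Step 1: The holonomies have no common proper nonzero invariant subspace.** Let $V$ be invariant. Transport it radially to obtain subspaces $V(S')\subset K_{S'}$. Invariance says that transport along any segment in $\mathcal B$ preserves this family. By Lemma 2, each $V(S')$ with $S'$ near $S$ is invariant under the operators $R(\Omega)$ formed at $S'$.

For batches and moves near the given ones, let $E$ be the three-dimensional range of $a$. By Lemma 3(b), either $E\subset V(S')$ or $E\cap V(S')=0$.

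In the first case, $b^\top V(S')\neq0$, since $N$ is invertible. In the second case, every $R(\Omega)$ annihilates $V(S')$, so $b^\top V(S')=0$. Both cases are therefore open conditions. One of them holds for all nearby batches and moves.

Suppose that the second holds. By linearity in the directions, $V(S')$ is orthogonal to every directional derivative of $\psi$ at the states of $S'$. By (8), its vectors are constant under transport. They are then orthogonal to $\psi(x)$ on an open set of states. Analyticity and spanning give $V=0$.

Suppose that the first holds, and put $W(S')=V(S')\oplus\operatorname{range}\Phi(S')$. Transported vectors have derivatives in the range of $\Phi$. The columns of $\Phi$ have derivatives in $W(S')$, because the projections of these derivatives lie in $V(S')$. Thus $W(S')$ contains the derivatives of a moving basis, and is constant near $S$. It contains $\varphi(x)$ on an open set, so $W=\mathcal H$ and $V=K_S$.

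**Step 2: Random holonomies expand.** The set of holonomies is compact, connected, and contains $I$. Normalize each to have determinant one. The closed group they generate is connected. If it preserved a finite union of subspaces, it would preserve each maximal member, contrary to step 1.

If this group were compact, all holonomies would be similarities in some inner product. By (9), every $R(\Omega)$ would be a scalar plus an antisymmetric operator. Restricting to $E$ contradicts Lemma 3(c).

Furstenberg's theorem therefore applies. Exchanging $S'$ and $S''$ inverts $h$, so $\mathbb E\log\det h=0$, and the normalization does not change expected logarithms. We may fix $m$ such that

$$\mathbb E\log|h_m\cdots h_1v|\ge2\quad\text{for all unit }v\in K_S.\tag{15}$$

**Step 3: Finite speed and imperfect fitting.** By (6) and (14), a block of $m$ excursions sends $\theta$ to

$$\theta^+=h_m\cdots h_1\pi_S\theta+\rho,\qquad|\rho|\le(c/L+c_L\delta)|\theta|.$$

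The constants are uniform over the excursions. The holonomies and their inverses are also uniformly bounded.

Choose $L$ large and then $\delta$ small. Every block then preserves the set of nonzero vectors with $|\pi_S\theta|\ge\eta|\theta|$. On this set, the increment of $\log|\pi_S\theta|$ differs by at most one from $\log|h_m\cdots h_1v|$, where $v=\pi_S\theta/|\pi_S\theta|$.

These increments are bounded. By (15), their conditional means are at least one. The strong law for bounded martingale differences gives almost sure exponential growth at the ends of the blocks. Each training step enlarges $|\theta|$ by at most a bounded factor, so the same holds at intermediate times. ∎

## 6. Application to Linear Plants

### 6.1. The Methods of Werbos

Let the critic be quadratic, with weight error matrix $M$. For $x_{\rm next}=Ax$, put $B(M)=M-A^\top MA$. For $\dot x=Ax$, put $B(M)=-A^\top M-MA$. We assume that the plant is asymptotically stable, so $B$ is invertible. The error dynamics in [1] are as follows.

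| Method | $\partial_tM$ |
|---|---|
| HDP, and its continuous-time version HDPC | $-(x^\top B(M)x)\,xx^\top$ |
| HDP0, with a stable estimated plant $\hat A$ | $-(x^\top B(M)x)(xx^\top-\hat Axx^\top\hat A^\top)$ |
| DHP | $-B(M)xx^\top$ |
| GDHP, with identity weighting and no value-error term | $-B(M)xx^\top-xx^\top B(M)$ |

The matrix $M$ is symmetric, except in DHP. All methods other than HDPC use the discrete-time plant.

**Theorem 4.** *Let $n\ge2$, and let the plant be stable.*

*(a) HDPC is unconditionally stable if and only if $A=A^\top$. HDP is unconditionally stable if and only if $A=\pm A^\top$. In all other cases, a periodic schedule gives exponential divergence.*

*(b) For every $A$ and almost every stable $\hat A$, a periodic schedule makes HDP0 diverge exponentially.*

*(c) For almost every $A$, neither DHP nor GDHP is unconditionally stable.*

Part (a) disproves the conjecture in [1] for stable plants. In particular, HDPC fails on the plant $\begin{pmatrix}-1&0\\a&-1\end{pmatrix}$ of [1, equation 186], for every $a\ne0$.

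### 6.2. Proof for HDP, HDPC and HDP0

These rules are closed, with $d=n(n+1)/2\ge3$, and both spanning hypotheses hold. By Theorem 1, stability requires $k$ to be symmetric.

For HDPC, $k(x,y)=-2(x^\top y)(y^\top Ax)$. Symmetry means $A=A^\top$.

For HDP, $k(x,y)=(x^\top y)^2-(y^\top Ax)^2$. Symmetry means

$$\bigl(y^\top(A-A^\top)x\bigr)\bigl(y^\top(A+A^\top)x\bigr)\equiv0,$$

so one factor vanishes identically.

Conversely, in these cases $B$ is self-adjoint. It is positive definite, because $A$ is negative definite for HDPC, and $\|A\|<1$ for HDP. This proves (a).

For HDP0, symmetry of $k$ means that $M\mapsto B(M)-B(\hat AM\hat A^\top)$ is self-adjoint. This is a polynomial condition on $\hat A$. If it held identically, its quadratic part would be self-adjoint for every $\hat A$.

For $\hat A=uv^\top$, that part is $M\mapsto-(v^\top Mv)B(uu^\top)$. Self-adjointness would force the nonzero matrix $B(uu^\top)$ to be proportional to $vv^\top$ for every $v\neq0$. This is impossible. So the condition fails almost everywhere, which proves (b). ∎

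### 6.3. Proof for GDHP and DHP

Let $u(s)=(\cos s,\sin s,0,\dots,0)$, for $0\le s\le2\pi$.

For GDHP, sum the generators over an orthonormal basis of $u^\perp$. The kernel of the sum is spanned by

$$B^{-1}(uu^\top)=\sum_{j\ge0}(A^j)^\top uu^\top A^j.$$

Its range is $\{M:u^\top Mu=0\}$. By Lemma 1, a transported matrix has the form $M=c(s)B^{-1}(uu^\top)$, with $u^\top\dot Mu=0$. Thus

$$\log h=-\int_0^{2\pi}\frac{2\sum_j(u^\top A^ju)(\dot u^\top A^ju)}{\sum_j(u^\top A^ju)^2}\,ds.$$

The denominator is at least one. The integral is analytic on the connected set of stable matrices $A$. Its quadratic term at zero is a nonzero multiple of $(A_{11}+A_{22})(A_{21}-A_{12})$. It is therefore nonzero almost everywhere, whereas Lemma 5 requires it to vanish.

For DHP, train on the single state $u$. The generator factors with $\Phi v=vu^\top$ and $\Psi^\top M=B(M)u$. Hence

$$G=I-(u^\top Au)A^\top,\qquad\dot\Psi^\top\Phi=-(u^\top A\dot u)A^\top.$$

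Equation (8), extended to all vectors, keeps $\Psi^\top\theta$ constant. Its period map is therefore the identity modulo $\ker\Psi^\top$. Liouville's formula gives

$$\log\det h=\int_0^{2\pi}(u^\top A\dot u)\operatorname{tr}(G^{-1}A^\top)\,ds.\tag{16}$$

This is analytic on the open set of stable $A$ for which $G$ is invertible along the whole circle.

Suppose that DHP is unconditionally stable at $A$. By Lemma 5, (16) vanishes, and $(1-t^2)I+t^2G$ is invertible for $0\le t\le1$. The latter is the matrix $G$ for the plant $tA$. So $A$ lies in the component of that open set which contains zero.

On this component, (16) is not identically zero: its quadratic term is a nonzero multiple of $(\operatorname{tr}A)(A_{12}-A_{21})$. Its zero set has measure zero, which proves (c). ∎

### 6.4. Gaussian Kernel Critics

**Corollary.** *For $0<\gamma<1$, TD with the Gaussian kernel is not unconditionally stable on any stable deterministic linear plant, even a scalar one.*

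Proof: Rescale so that the kernel is $g(x,y)=e^{-|x-y|^2/2}$. The maps $\varphi(x)=g(x,\cdot)$ and $\psi(x)=\varphi(x)-\gamma\varphi(Ax)$ are analytic. Both have dense span, since a bounded solution of $f(x)=\gamma f(Ax)$ is zero. We have

$$k(x,y)=g(x,y)\bigl(1-c(x)e^{y^\top(A-I)x}\bigr),\qquad c(x)=\gamma e^{(|x|^2-|Ax|^2)/2}.$$

By Theorem 1(B), stability requires $\Delta(x,y,0)=0$. With $q=c/(1-c)$, this reads, near the origin,

$$q(x)\bigl(e^{y^\top(A-I)x}-1\bigr)=q(y)\bigl(e^{x^\top(A-I)y}-1\bigr).$$

The lowest-order terms force $A=A^\top$. Since $A\neq I$, the function $q$ must then be constant. Thus $|Ax|=|x|$, contrary to stability of the plant. ∎

## 7. Interpretation of the Results

### 7.1. Why Fixed Distributions Hide the Instability

Consider a closed rule with finite $d$. Write $B=B_s+B_a$ for the symmetric and antisymmetric parts, and suppose that $B_s$ is positive definite. This covers section 3.1, and quadratic HDP when $\|A\|<1$.

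Every fixed distribution with positive definite $\Gamma=\mathbb E\,\varphi\varphi^\top$ gives convergence, with Liapunov function $\theta^\top\Gamma^{-1}\theta$. Yet for analytic spanning features with $d\ge3$, any nonzero $B_a$ permits exponential divergence. The unstable eigenvalue survives a sufficiently small admixture of such a distribution. Persistent excitation alone is therefore no cure.

Part of Werbos's intuition does survive. Along (1),

$$\partial_t(\theta^\top B_s\theta)\le-(\varphi^\top B_s\theta)^2+(\varphi^\top B_a\theta)^2 .$$

For bounded features and fixed $B_s$, the growth rate is $O(\|B_a\|^2)$. For small $B_a$, continuously mixing in a fraction $c\|B_a\|^2$ of a fixed distribution with $\Gamma>0$ restores stability, when the constant $c$ is large enough.

### 7.2. Scope and Limitations

For finite $d$, a periodic schedule with an unstable eigenvalue also affects the usual implementations. With a small constant learning rate and freshly sampled successors, the expected weights follow Euler steps of (1), and diverge as well.

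For a smooth nonlinear critic with an exact solution, (1) is the linearization of the mean HDP dynamics, with $\varphi$ the gradient of the critic. An unstable eigenvalue makes that solution Liapunov unstable.

Theorem 3 concerns methods satisfying (14), and does not include sampling noise. None of the theorems covers gradient TD with auxiliary weights, weight decay, or preconditioners which change with the data.

The classification needs some restriction on dimension. Let $c(x)$ parametrize, counterclockwise, the unit circle of a strictly convex analytic norm on $\mathbb R^2$. Take $\varphi=c'$, and let $\psi$ be $c$ rotated counterclockwise through a right angle. Training moves $\theta$ along a line towards the point of least norm on that line, so the rule is unconditionally stable. But q-stability requires $c^\top Tc'=0$, which forces the unit circle to be an ellipse.

Thus the gap which Werbos illustrated in the plane is real for two weights. Under the hypotheses of Theorem 1, it disappears for four or more, and for closed rules with three. We have not settled rules with three weights which are not closed, nor identified the exact exceptional sets for DHP and GDHP.
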